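# Randomized Value Functions Need Variance Inflation: The Exact State Dependence of Thompson Sampling in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized least-squares value iteration (RLSVI) and its Gaussian-prior version, TSRL, explore by adding independent noise to Bellman backups. With $S$ states, $A$ actions, horizon $H$ and $N$ episodes, their standard worst-case regret bound is $\tilde O(H^3S^{3/2}\sqrt{AN})$, and it uses a noise variance proportional to $S$. Russo (2019) conjectured that $S^{3/2}$ can be reduced to the minimax order $\sqrt S$. We disprove this conjecture and show that the true exponent of $S$ is $1$. For every $\epsilon>0$ and every noise level below $S^{1-\epsilon}$, we construct an MDP with three actions and four stages on which regret grows linearly for $\exp(S^{\Omega(1)})$ episodes. This happens even when the prior is centered at the true $Q^*$. The MDP uses the agent's own visit counts to amplify independent estimation errors into a common negative bias. We also prove that the unmodified algorithm has regret $\tilde O(H^{5/2}S\sqrt{AN})$, up to a lower-order term.

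## 1. Introduction

Randomized value functions are a standard way to carry Thompson sampling into reinforcement learning (RL). The agent fits a value function by regression, perturbs it with Gaussian noise, and acts greedily (Osband et al. 2016, 2019). The method also accepts a prior over $Q^*$. For this reason Zhou, Chen and Chen (2025) use it, under the name TSRL, as the base learner for meta-RL. Its single-task regret bound is a factor in each of their meta-regret bounds.

That bound comes from Russo (2019), who proved regret $\tilde O(H^3S^{3/2}\sqrt{AN})$ for a noise parameter $\beta$ of order $H^3S$. The minimax rate is $\tilde\Theta(\sqrt{H^3SAN})$ (Azar et al. 2017, Domingues et al. 2021). Russo traced one extra factor $\sqrt S$ to an $\ell_1$ estimate and another to the size of $\beta$, and conjectured that both can be removed. We show that the first can be removed and the second cannot.

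**Challenges.** In multi-armed bandits, Gaussian Thompson sampling needs no inflation (Agrawal and Goyal 2013). One might expect the same in a tabular MDP. Estimation errors at different states come from independent data, so they should average out as fast as the injected noise.

Adaptive sampling can defeat this averaging, because states that look bad are sampled less and keep their errors longer. But the agent sees each error through noise that is $\sqrt\beta$ times larger, so its sample sizes respond by a relative amount of only $\beta^{-1/2}$. A heuristic calculation suggests that this is harmless once $\beta\gg\sqrt S$. To reach $\beta=S^{1-\epsilon}$, a fixed MDP must magnify that response by a polynomial factor, at nearly $S$ places at once.

**Our Contributions.**

- **Inflation is necessary.** If $\beta\le S^{1-\epsilon}$, regret can be $N/\mathrm{poly}(S)$ for $N$ up to $\exp(S^{\Omega(1)})$ (Theorem 2). No bound of the form $\mathrm{poly}(S,A,H,\log N)\sqrt N$ then holds.
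- **The exact exponent.** For fixed $A\ge3$ and $H\ge4$, the best constant or slowly varying tuning has worst-case regret $S^{1\pm o(1)}\sqrt N$, over the range of $N$ given in Theorem 3.
- **An accurate prior mean does not help.** One MDP defeats all admissible priors, including those centered at $Q^*$.
- **A new technique.** We build a multistage amplifier inside a four-stage MDP and analyze the actual algorithm on it from the first episode.

### 1.1 Related Work and Our Distinctions

**Upper bounds for randomized value functions.** Agrawal, Chen and Jiang (2021) obtain the leading term $H^{5/2}S\sqrt{AN}$ for a clipped variant of RLSVI. Theorem 1 obtains it without clipping, using the optimism arguments of Abeille and Lazaric (2017) and Russo (2019). This is the easier half of our result. Xiong et al. (2022) reach the minimax rate by clipping and by sharing one random seed across states. Ishfaq et al. (2021) maximize over several samples. Our lower bound shows that some change to the algorithm is required: retuning the noise level cannot give the minimax rate.

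**Lower bounds for Thompson sampling.** Hamidi and Bayati (2020) show that linear Thompson sampling needs inflation, using non-orthogonal features and action sets that change over time. Zhang and Combes (2021) prove exponential lower bounds for combinatorial Thompson sampling with Beta priors. Both exploit errors that add up across coordinates while the noise averages out, and we use the same principle. Our setting has orthonormal features, a fixed environment and fixed action sets.

**Bias of adaptive sample means.** The negative bias of adaptively collected means is known (Nie et al. 2018, Shin et al. 2019). The mechanism that amplifies it is, to our knowledge, new.

**Bayes regret.** Osband et al. (2019) for RLSVI, and Goo and Hong (2026) for exact posterior sampling, bound regret on average over a prior. We study worst-case regret, as do Russo's conjecture and the single-task theorem of Zhou et al.

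## 2. Problem Formulation with $Q^*$-Priors

### 2.1 Model Setup

An MDP $\mathcal M$ has horizon $H$, at most $S$ states per stage, and the same $A\ge2$ actions at every state. Rewards lie in $[0,1]$. Rewards and transitions may depend on the stage, and the initial state is fixed. If policy $\pi_n$ is used in episode $n$, then

$$\mathrm{Regret}(N;\mathcal M)=\sum_{n=1}^N\mathbb E\,[V^*-V^{\pi_n}],$$

with values taken at the initial state. We write $\Phi$ for the standard normal distribution function.

### 2.2 TSRL and RLSVI

Fix an episode $n$ and a triple $(h,s,a)$. Let $l$ be its number of earlier visits, and let $\hat R,\hat P$ be its empirical mean reward and transition law (zero if $l=0$). Starting from $\tilde V_{H+1}=0$, the algorithm computes

$$\tilde Q_h(s,a)=(1-\alpha)\big(\hat R+\hat P\tilde V_{h+1}\big)+\alpha\,\theta^0_h(s,a)+\sigma\xi,\qquad \sigma^2=\frac{\beta_n}{l+\nu}.\tag{1}$$

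It sets $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$ and acts greedily. The variables $\xi$ are standard normal and independent across triples and episodes.

**Assumption 1.** The schedule $(\beta_n)$ and the prior means $\theta^0_h(s,a)\in[0,H-h+1]$ are fixed in advance. The numbers $\nu,\alpha$ may depend on the triple and on the past. They satisfy $1\le\nu\le\beta_n$ and $0\le\alpha\le\nu/(l+\nu)$, with $\alpha=1$ when $l=0$.

We call every such algorithm TSRL. Three cases are of interest.

- The choice $\alpha=\nu/(l+\nu)$ gives the tabular algorithm of Zhou et al., with a diagonal Gaussian prior of variance $\beta_n/\nu\in[1,\beta_n]$.
- Taking also $\theta^0=0$ and $\nu=1$ gives RLSVI in its regression form.
- Taking $\theta^0=0$, $\nu=1$ and $\alpha=\mathbb 1\{l=0\}$ gives the version analyzed by Russo.

Assumption 1 implies

$$\alpha\le\min\{1,\sigma^2\}\le\sigma,\qquad \frac1{l+1}\le\sigma^2\le\frac{\beta_n}{l+1}.\tag{2}$$

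## 3. Theory: Regret Analysis

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds, $\nu\le\bar\nu$, and $\frac12\bar\nu H^3S\log(2HSAn)\le\beta_n\le\beta$ for all $n\le N$. Then

$$\sup_{\mathcal M}\mathrm{Regret}(N;\mathcal M)=\tilde O\Big(H\sqrt{\beta SAN}+H^3S^2A\sqrt\beta\Big).$$

For bounded $\bar\nu$, the tunings of Russo and of Zhou et al. give the leading term $\tilde O(H^{5/2}S\sqrt{AN})$.

**Theorem 2 (Inflation is necessary).** For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $S\ge C$, $3\le A\le S^c$, $H\ge4$ and $1\le\beta\le S^{1-\epsilon}$. There is an MDP $\mathcal M$ on which every algorithm satisfying Assumption 1, with $\beta S^{-c}\le\beta_n\le\beta$ for $n\le N$, has

$$\mathrm{Regret}(N;\mathcal M)\ge N/S^{C}\qquad\text{whenever } S^C\le N\le\exp(S^c).$$

The MDP depends on neither the prior nor $N$. The theorem therefore also applies to an admissible prior learned from earlier tasks, by conditioning on those tasks.

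**Theorem 3 (No tuning is minimax).** For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $S\ge C$, $3\le A\le S^c$, $H\ge4$ and $S^C\le N\le\exp(S^c)$. Every algorithm satisfying Assumption 1 with $\max_{n\le N}\beta_n\le S^c\min_{n\le N}\beta_n$ has

$$\sup_{\mathcal M}\mathrm{Regret}(N;\mathcal M)\ge S^{1-\epsilon}\sqrt{AN}.$$

For both forms of RLSVI, this holds without the requirement $\beta_n\ge1$.

The condition on the schedule admits constant tunings and the usual logarithmic ones. Taking $\epsilon<1/2$, $A=3$, $H=4$ and $N$ polynomial in $S$ disproves Russo's conjecture. The three theorems are proved in Appendices A, B and C.

## 4. Details about the Hard Instance

### 4.1 The Construction

Fix an integer $J$ with $(1-\epsilon)(2J+26)<2J-6$. Let $G$ be the largest integer with $7JG^{2J+26}\le S$, and set

$$M=G^{2J+20},\qquad m=G^6,\qquad p=G^{-2},\qquad \kappa=G^{-J-1},\qquad \rho=\kappa\sqrt\beta .$$

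For large $S$ we have $\beta\le G^{2J-6}$, so $\rho\le G^{-4}$. Let $T$ be a sufficiently large power of $S$, with exponent depending only on $J$. Define

$$\eta_t=\sqrt{\beta Mm/t},\qquad \Delta=G^5\sqrt{\beta/T},\qquad \Delta_{\rm L}=\eta_T/G,\qquad T_-=G^{-9}T,\qquad T_+=G^4T .$$

The first $H-4$ stages have one state each and pay nothing. We ignore them and number the remaining stages $1$ to $4$.

Stage 1 has one state, the *root*. Below it are a chain $z_2,z_3,z_4$, a set of $Mm$ *baits*, and $M$ disjoint identical *circuits*. The table lists all *main* actions. The rows from $b$ onward describe one circuit. Random choices are uniform unless stated otherwise, and $f_{J+1}^\pm$ means $f_0^\pm$.

| Stage | State | Main actions and next states |
|---|---|---|
| 1 | root | **direct:** state $d$ of a random circuit |
| 1 | root | **safe:** $z_2$ |
| 1 | root | **lure:** with probability $1/3$ each, a random bait, $z_2$, or a random stage-2 state of a random circuit |
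| 2, 3, 4 | $z_2,z_3,z_4$ | one action, along the chain |
| 2 | bait | two actions, both to $z_3$ |
| 2 | $b$ | one action: draw $j\in[J]$ and a sign, then go to $f_j^\pm$ or to a random $v_{j,i}^\pm$, with probability $1/2$ each |
| 2 | $d$ | one action: $f_0^+$ or $f_0^-$ at random |
| 2 | switch $g_0$ | action $\pm$: $f_0^\pm$ or $f_1^\pm$, with probability $1/2$ each |
| 2 | switch $g_j$, $j\in[J]$ | action $\pm$: a random $v_{j,i}^\mp$ with probability $p$, otherwise $f_{j+1}^\pm$ |
| 3 | $f_0^\pm$ | one action: $y^\pm$ |
| 3 | writer $f_j^\pm$, $j\in[J]$ | one action: a random $u_{j,i}^\pm$ |
| 3 | reader $v_{j,i}^\pm$, $j\in[J]$, $i\in[m]$ | two actions: $u^\pm_{j,2i-1}$ and $u^\pm_{j,2i}$ |
| 4 | cell $u_{j,i}^\pm$, $j\in[J]$, $i\in[2m]$ | one action |
| 4 | coin $y^\pm$ | one action |

Every main action pays exactly $\rho$, with three exceptions:

- a coin pays $0$ or $2\rho$ with equal probability;
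- safe pays $\rho-\Delta$;
- the lure pays $\rho-\Delta_{\rm L}$.

All remaining actions are *dummies*. A dummy pays $0$ and moves like the first main action of its state, or like safe at the root.

Each stage has at most $7JMm\le S$ states, and $\Delta\ll\Delta_{\rm L}\ll\rho$. Every state at stage $h$ has optimal value $(5-h)\rho$, which we denote simply by $V^*$. Direct is the only optimal root action, and every other root action loses at least $\Delta$.

### 4.2 Intuitive Understanding

This subsection is not part of the proof.

At first the agent takes the lure, because maximizing over two noisy actions makes the baits look good. This sends traffic through the circuits. If coin $y^+$ has been luckier than $y^-$, switch $g_0$ favors action $+$ by a margin of order $\kappa$. The cells $u_{1,i}^+$ then receive slightly more visits, so their noise is slightly smaller.

A writer *averages* the noise of its cells, so its expected sampled value does not depend on their counts. A reader takes a *maximum*, so its expected sampled value does. Switch $g_1$ therefore responds to the imbalance, while $g_0$ is not pushed to undo it. Averaging over $m$ readers makes the response $p\sqrt m=G$ times larger than its cause.

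After $J$ levels the margin is $\kappa G^J=1/G$. The last switch sends this extra traffic to the luckier coin. Good luck is thus diluted and bad luck persists, in all circuits at once.

The lure loses its appeal after between $T$ and about $T_+$ plays, and the bias is then frozen. Direct averages over all $2M$ coins. This averaging suppresses its noise but not its bias, so the agent settles on safe.

## 5. Conclusion

Independent Gaussian perturbations need variance of order $S^{1-o(1)}$, and the resulting worst-case regret is linear in $S$ up to $S^{o(1)}$ factors. Learning the prior mean does not remove this cost.

The lower bound is asymptotic and requires very large $S$. It leaves open the exact power of $H$, the cases of two actions or very many actions, rapidly varying schedules, and priors with very small variance.

---

## Appendix A. Proof of Theorem 1

In episode $n$, put $\check R=(1-\alpha)\hat R+\alpha\theta^0$ and $\check P=(1-\alpha)\hat P$. Let $\check d^\pi$ be the occupancy measure of a deterministic policy $\pi$ under the substochastic kernel $\check P$. With sums over triples, define

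$$\check V^\pi=\sum\check d^\pi\check R,\qquad \tilde V^\pi=\check V^\pi+\sum\check d^\pi\sigma\xi,\qquad B_n(\pi)=\sum\frac{\check d^\pi}{\sqrt{l+1}} .$$

Both $\check V^\pi$ and $B_n(\pi)$ lie in $[0,H]$. The policy $\pi_n$ maximizes $\tilde V^\pi$.

**Lemma 1.** Suppose Assumption 1 holds, $\nu\le\bar\nu$ and $\beta_n\le\beta$. Let $\Gamma=H\sqrt{SAN}+H^3S^2A$. Then

$$\sum_{n\le N}\mathbb E|\tilde V^{\pi_n}-\check V^{\pi_n}|=\tilde O(\sqrt\beta\,\Gamma),\qquad \sum_{n\le N}\mathbb E|\check V^{\pi_n}-V^{\pi_n}|=\tilde O(H\sqrt{S+\bar\nu}\,\Gamma).$$

*Proof.* Let $\iota=\log(2HSAN)$. By the Hoeffding and Bernstein inequalities, with probability at least $1-1/N$, every triple and every count $1\le l\le N$ satisfy

$$|\hat R-R|+\|\hat P-P\|_1=O\big(\sqrt{S\iota/l}\big),\qquad \hat P(s')\le(1+1/H)P(s')+O(H\iota/l)\ \text{ for all }s'.$$

On this event, unrolling the second inequality over the stages gives

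$$B_n(\pi)\le e\;\mathbb E^\pi\sum_{h}\Big[\frac1{\sqrt{l+1}}+\frac{O(H^2S\iota)}{l+1}\Big],$$

where the trajectory follows the true MDP. Each visit raises a count by one, so $\sum_n\mathbb E B_n(\pi_n)=\tilde O(\Gamma)$. The failure event contributes at most $H$.

The first claim follows from $|\tilde V^\pi-\check V^\pi|\le\sqrt\beta\,\|\xi\|_\infty B_n(\pi)$ and the Gaussian tail bound. For the second, use

$$\check V^\pi-V^\pi=\sum\check d^\pi\big(\check R+\check PV^\pi_{h+1}-Q_h^\pi\big).\tag{3}$$

On the event above, each bracket is $O\big(H\sqrt{(S\iota+\bar\nu)/(l+1)}\big)$. ∎

*Proof of Theorem 1.* Let $\iota_n=\log(2HSAn)$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all visited triples satisfy $|\hat R+\hat PV^*-Q^*|\le H\sqrt{2\iota_n/l}$ in episode $n$. Condition on such a past. Then every triple satisfies

$$|\check R+\check PV^*-Q^*|\le3H\sqrt{\bar\nu\iota_n/(l+\nu)}\le5\sigma/\sqrt{HS}.$$

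An optimal policy $\pi^*$ uses at most $HS$ triples. By (3) and Cauchy–Schwarz, the mean of the Gaussian variable $\tilde V^{\pi^*}$ is at most five standard deviations below $V^*$. Hence $\tilde V^{\pi_n}\ge V^*$ with probability at least $\Phi(-5)$.

Also $\mathbb E\tilde V^{\pi_n}\ge\max_\pi\check V^\pi$. So whenever $\tilde V^{\pi_n}\ge V^*$, we have $V^*-\mathbb E\tilde V^{\pi_n}\le\tilde V^{\pi_n}-\check V^{\pi_n}$. Therefore

$$V^*-\mathbb E\tilde V^{\pi_n}\le\Phi(-5)^{-1}\,\mathbb E|\tilde V^{\pi_n}-\check V^{\pi_n}|.$$

Add $\mathbb E[\tilde V^{\pi_n}-V^{\pi_n}]$, sum over $n$, and apply Lemma 1 with $H\sqrt{S+\bar\nu}\le2\sqrt\beta$. The excluded pasts contribute $O(H)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Conventions and the Clean Event

Put $\Lambda=S^c$, so that $\log N\le\Lambda$, $A\le\Lambda$ and $\beta/\Lambda\le\beta_n\le\beta$.

- Constants in $O$, $\Omega$ and $\asymp$ depend only on $J$.
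- The notation $O^*$ also hides a fixed power of $\Lambda$.
- The symbol $\Pi$ denotes a quantity bounded by a fixed power of $S$, and may change between occurrences.
- A probability is *negligible* if it is $e^{-\Omega(\Lambda^2)}$.

The hidden exponents depend only on $J$, and not on $c$ or $T$. We choose $c$ so small that every $O^*(1)$ below is at most $G^{1/10}$. We choose $T$ so large that every $\Pi$ below is at most $T^{1/10}$. Finally, $S$ is large.

In a given episode, $t$ and $k$ denote the numbers of earlier plays of the lure and of direct. Generate the rewards of each coin $y$ in advance, so that its first $l$ rewards sum to $\rho(l+W_y(l))$. The $W_y$ are independent simple random walks. For circuit $r$, put $D_r=W_{y^+}-W_{y^-}$.

Let $\mathcal E$ be the event that the following bounds hold through episode $N$.

**(a) Noise.** Every $|\xi|\le\Lambda$; we then call the noise *bounded*. The averages of independent Gaussians, and of maxima of Gaussian pairs, used in Section B.6 are within $\Lambda$ times their Lipschitz constants of their conditional means.

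**(b) Counts.** For each adapted sequence $Z_n\in[0,1]$ used below, and each interval of episodes,

$$\Big|\sum Z_n-\sum\mathbb E[Z_n\mid\text{past}]\Big|\le\Lambda\sqrt{\textstyle\sum Z_n}+\Lambda^2 .$$

We use this both with and without the current noise included in the past. In particular, a transition event of probability $P$ has empirical frequency $P+O^*(l^{-1/2})$, and that frequency is at most $2P+O^*(1/l)$.

**(c) Coins.** For all $0\le l,l'\le N$,

$$|W_y(l)-W_y(l')|\le\Lambda\sqrt{|l-l'|},\qquad\Big|\frac1M\sum_rD_r(l)D_r(l')-2\min\{l,l'\}\Big|\le\Lambda\sqrt{ll'/M}.$$

Moreover, the first $l$ coin signs observed, in chronological order over all coins, have sum at most $\Lambda\sqrt l$ in absolute value.

Each bound fails with negligible probability, by Gaussian concentration, Freedman's inequality, or the Hoeffding and Bernstein inequalities. There are $e^{O(\Lambda)}$ bounds, so $\Pr(\mathcal E)\ge3/4$. Lemmas 2–5 are statements on $\mathcal E$. Probabilities in their proofs are conditional on the past.

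Since $V^*$ is constant within each stage, (1) becomes

$$\tilde Q-Q^*=(1-\alpha)\big[e+\hat P(\tilde V-V^*)\big]+\alpha(\theta^0-Q^*)+\sigma\xi .\tag{4}$$

Here $e=e_y=\rho W_y(l)/l$ at the main action of a coin with $l\ge1$, and $e=0$ otherwise. By (2) and (c),

$$|e|\le2\Lambda\rho\sigma,\qquad -4\rho\sigma\le\alpha(\theta^0-Q^*)\le4\sigma.\tag{5}$$

We use two properties of the table. First, each state at stages 2–4 has $O(m)$ descendants. Second, if a state is reachable from a root action, then it is visited after that action with probability $\Omega(1/(Mm))$, whatever the later actions are. For the lure, the states $b$ and $d$ ensure this. All states at stages 2–4 are reachable from the lure.

### B.2 Removing the Dummy Actions

Let $Q^\circ,V^\circ$ be the values computed by (1), with the same noise, after deleting the dummies. Call an episode *regular* if no dummy is greedy at the root or at any state reachable from the root action played.

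We have $Q^\circ\le\tilde Q$. In a regular episode, equality holds for the root action played and for all main actions below it. Hence the agent acts greedily for $Q^\circ$ in regular episodes.

Put $t_1=G^7Mm\kappa^{-2}$, so that $\eta_{t_1}=\rho G^{-7/2}$.

**Lemma 2.** When $t\ge t_1$, every main action at stages 2–4 has $l\ge t/O^*(Mm)$, and hence $\sigma=O^*(\eta_t)$. At most $\Pi$ episodes with $t\ge t_1$ are irregular.

*Proof.* We prove the count bound for stages $h=4,3,2$ in turn, for $t\ge2^{2-h}t_1$. Fix such a $t$, a state $x$ at stage $h$, and a main action $a$. Consider the window of episodes whose lure count lies in $[t/2,t)$.

Call a dummy *young* if its count is below $\Lambda^3\kappa^{-2}$. Suppose the noise is bounded and no young dummy is greedy at a descendant of $x$. Apply (4), (5) and the induction hypothesis, working upward through the descendants. Their main actions have values $V^*+O^*(\eta_t)$, and their dummies that are not young have values below $V^*-\rho/2$. Thus no dummy is greedy there, and

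$$|\tilde V-V^*|\le\Lambda^q\eta_t\quad\text{at all descendants of }x,\tag{6}$$

for a constant $q\ge3$.

Suppose $\sigma(x,a)\ge4\Lambda^q\eta_t$ throughout the window. Call a main action at $x$ young if its count is below $t/(\Lambda^3Mm)$. Under (6), every action at $x$ that is not young has value at most $V^*+2\Lambda^q\eta_t$. If also $\xi(x,a)\ge2$, then $a$ has value at least $V^*+3\Lambda^q\eta_t$. So bounded noise and $\xi(x,a)\ge2$ force some young action to be greedy at $x$ or at a descendant.

The event that $x$ is reachable from the root action played is increasing in $\xi(x,a)$. It also contains the event that the lure is played. Two increasing events in one variable are positively correlated. Conditioning on the other noise variables, we find that this event and $\{\xi(x,a)\ge2\}$ occur together with probability at least $\Phi(-2)\Pr(\text{lure})$.

By (b), they occur together $\Omega(t)$ times in the window. By (b) again, young actions at $x$ or below are played $\Omega(t/(Mm))$ times. But the number of such plays is at most

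$$O\big(t/(\Lambda^3Mm)\big)+O(mA\Lambda^3\kappa^{-2})=o\big(t/(Mm)\big),$$

a contradiction. Hence $l+\nu\ge t/O^*(Mm)$ at some point in the window. Since $\nu\le\beta\le\kappa^{-2}$ is of smaller order, the count bound follows.

For $t\ge t_1$, the lure has value at least $V^*-\Delta_{\rm L}-O^*(\eta_t)$, so the argument for (6) also covers root dummies. Thus an irregular episode has a young greedy dummy at the root or at a reachable state. It plays a young dummy with probability $\Omega(1/(Mm))$. There can be only $\Pi$ such plays, and (b) completes the proof. ∎

At stages 2–4, define *ideal excess values* by

$$X(x,a)=e+PX+\sigma\xi,\qquad X(x)=\max_{a\text{ main}}X(x,a),$$

where $P$ is the true transition law and $X=0$ after stage 4. By Lemma 2 and (b), for $t\ge t_1$ we have $\alpha\le\Pi/t$ and $\|\hat P-P\|_1\le\Pi/\sqrt t$ at these main actions. Hence, for bounded noise,

$$X=O^*(\eta_t),\qquad |Q^\circ-Q^*-X|\le\Pi/t.\tag{7}$$

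### B.3 Separating a Circuit from the Root

Given that the lure is played, the noise is no longer standard normal. We show that this hardly affects any single circuit.

Put $\omega_x=Mm$ for readers and cells, and $\omega_x=M$ for the other circuit states. Write $\bar l=\omega_xl$ for scaled counts. Let $\psi_\tau(x,a)$ be $\omega_x$ times the probability that the lure, followed by the $X$-greedy policy, visits $(x,a)$. This probability is computed with fresh noise, from the data available just before lure play number $\tau+1$.

**Lemma 3.** For a main action of a switch or reader, and $t\ge t_1$,

$$\bar l(x,a)=\sum_{t_1\le\tau<t}\psi_\tau(x,a)+O^*(G^{-J-7})\,t+O(\Pi\sqrt t).$$

*Proof.* Fix an episode with $t\ge t_1$, and let $L$ be the event that the lure is $Q^\circ$-greedy. Let $\varphi$ be the probability, given the noise, that the lure followed by the $Q^\circ$-greedy policy visits $(x,a)$. Then $\varphi=O(1/\omega_x)$, and $\varphi$ depends only on the noise in the circuit of $x$.

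By (b), the empirical probability of entering this circuit is $O^*(1/M)$ under the lure. Under direct it is $O^*(1/M+1/k)$, or zero if $k=0$. Suppose the circuit's noise is bounded, and replace its values by $V^*$. By (7), the lure's value moves by $O^*(\eta_t/M)$, and direct's value moves by $O^*(\eta_t/M+\eta_t/k)$. Moreover,

$$\eta_t/M=O^*(G^{-J-7})\,\sigma_{\rm lure},\qquad \eta_t/k\le2\eta_t\,\sigma_{\rm direct}.$$

So there are events $L^-\subseteq L^+$, independent of the circuit's noise, with $L^-\subseteq L\subseteq L^+$ whenever that noise is bounded. They are translates of each other in $(\xi_{\rm lure},\xi_{\rm direct})$, by a vector of length $\zeta=O^*(G^{-J-7}+\eta_t)$. On bounded noise, this translation changes the Gaussian density by a factor $1+O(\Lambda\zeta)$. Up to a negligible term, it follows that

$$\mathbb E[\mathbb 1_L\varphi]=\Pr(L)\big(\mathbb E\varphi+O(\Lambda\zeta)/\omega_x\big).$$

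Each decision at a switch or reader involves its own Gaussian noise, of standard deviation at least $(t+1)^{-1/2}$. By (7), replacing $Q^\circ$ by $X$ changes that decision with probability at most $\Pi/\sqrt t$. Thus $\omega_x\mathbb E\varphi$ is within $\Pi/\sqrt t$ of the value of $\psi$ computed from the current data.

Now sum over episodes. Apply (b) to the visits, to $\mathbb 1_L\varphi$, and to $\mathbb 1_L$ times each predictable term on the right. The event $L$ coincides with a lure play outside $\Pi$ irregular episodes. The first $t_1$ lure plays contribute at most $\Pi$, and $\sum_{\tau<t}\Pi/\sqrt\tau\le\Pi\sqrt t$. ∎

### B.4 The Amplifier

Fix a circuit $r$, and put $\delta_j(t)=\bar l(g_j,+)-\bar l(g_j,-)$.

**Lemma 4.** There is a deterministic $t_2\le\Pi$ such that $|\delta_j(t)|\le O^*(\kappa G^j)\,t$ for all $t\ge t_2$ and $0\le j\le J$. If $t\ge T$ and $k\le10T_-$, then

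$$\delta_J(t)=\frac1G\sum_{T/G\le\tau<t}w(t,\tau)\frac{D_r(\ell_\tau)}{\sqrt{\ell_\tau}}+O^*(G^{-3/2})\,t .$$

Here $\ell_\tau=\lfloor c_5\tau/M\rfloor$, with $c_5\asymp1$ defined in (8). The weights are the same for all circuits and satisfy $0\le w\le O^*(1)$. Also $w(t,\tau)=\Omega(1)$ for $\tau\le t/2$.

*Proof.* **Step 1: counts.** Let $I(t)$ be the largest difference between the scaled counts of the two main actions of a reader. Put $\lambda_1=1/2$ and $\lambda_j=1-p$ for $j\ge2$. By (b) and Lemma 2, up to errors $O(I(t)+\Pi\sqrt t)$,

$$\begin{aligned}
\bar l(g_j,\pm)&=c_1t\pm\delta_j/2,\\
\bar l(f_j^\pm)&=c_2t\pm\lambda_j\delta_{j-1}/2,\\
\bar l(v_{j,i}^\pm,a)&=c_3t\mp p\delta_j/4,\\
\bar l(u_{j,i}^\pm)&=c_4t\pm\lambda_j\delta_{j-1}/4\mp p\delta_j/4,\\
\bar l(f_0^\pm),\ \bar l(y^\pm)&=c_5t\pm\big(\delta_0/4+(1-p)\delta_J/2\big).
\end{aligned}\tag{8}$$

The middle three lines have $j\ge1$. The last line also carries a nonnegative term $O(k+\Pi)$ from plays of direct. The deterministic coefficients $c_i\asymp1$ may depend on $j$, but not on the sign or the circuit.

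The traffic through $b$ and $d$ makes the right sides of the last four lines $\asymp t$ for $t\ge\Pi$, whatever the switches do. The scaled pseudo-counts $\omega_x\nu\le\Pi$ can be absorbed in the errors.

We use the following fact, which is proved by induction on $t$:

$$F(t)\le\tfrac14\sum_{1\le\tau<t}\frac{F(\tau)}\tau+at+a'\sqrt t\ \text{ for all }t\quad\Longrightarrow\quad F(t)\le2at+2a'\sqrt t .\tag{9}$$

**Step 2: readers stay balanced.** The two ideal action values of a reader are independent centered Gaussians. A visit through $b$ therefore selects each with probability $1/2$.

Visits through the switch have scaled probability $O(p)$. The switch's decision is unchanged when the two Gaussians are swapped. By (8), this swap changes their joint law by $O((I(\tau)+\Pi\sqrt\tau)/\tau)$ in total variation. So Lemma 3 gives

$$I(t)\le O(p)\sum_{\tau<t}I(\tau)/\tau+O^*(G^{-J-7})t+\Pi\sqrt t .$$

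By (9), the errors in (8) are $O(G^{-J-6}t)$ for all $t\ge\Pi$.

**Step 3: response of a switch.** Let $j\ge1$ and let the lure count be $\tau\ge\Pi$. The ideal value of a reader's action has variance

$$\beta_nMm\big(1/\bar l(v,a)+1/\bar l(u)\big),$$

with pseudo-counts included. Let $\phi_\pm^2$ be this expression evaluated at the right sides of (8). Then

$$X(g_j,+)-X(g_j,-)=\varsigma\,\xi'+p\big(\phi_-U^--\phi_+U^+\big)+O^*(\kappa)\,\varsigma .\tag{10}$$

The terms are as follows.

- The variables $U^\pm$ are independent averages of $m$ independent maxima of two standard normals. Each has mean $1/\sqrt\pi$ and sub-Gaussian fluctuations of order $m^{-1/2}$.
- The standard normal $\xi'$ is independent of $U^\pm$. The term $\varsigma\xi'$ collects the noise of the switch, of $f_{j+1}^\pm$, and of their stage-4 successors. The switch's own noise gives $\varsigma=\Omega(\sqrt{\beta_nM/\tau})$.
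- The last term is valid for bounded noise. It covers the relative errors $O(G^{-J-6})$ in the readers' variances and, for $j=J$, the coin errors.

Put

$$\gamma=\frac{p(\phi_--\phi_+)}\varsigma,\qquad Y=\frac{p(\phi_-+\phi_+)(U^--U^+)}{2\varsigma},\qquad Z=\frac{U^-+U^+}2.$$

By (10), the switch selects $+$ with probability $\mathbb E\,\Phi(Y+\gamma Z)+O^*(\kappa)$. The variable $Y$ is symmetric and sub-Gaussian at scale $O(G^{-2})$. So $\mathbb E\,\Phi(Y)=1/2$, and

$$\big|\mathbb E\,\Phi(Y+\gamma Z)-\tfrac12\big|=O(|\gamma|),\qquad \mathbb E\,\Phi(Y+\gamma Z)-\tfrac12=\frac{\gamma}{\pi\sqrt2}\big(1+O(G^{-2}+|\gamma|)\big).\tag{11}$$

Since $p\sqrt m=G$ and $p^2\sqrt m=1/G$, (8) gives

$$|\gamma|=O\big(G|\delta_{j-1}|+|\delta_j|/G\big)/\tau .$$

At $g_0$ there are no readers. It selects $+$ with probability $\Phi\big((e_{y^+}-e_{y^-})/(2\varsigma)\big)=\frac12+O^*(\kappa)$, where $\varsigma$ is now the standard deviation of $X(g_0,+)-X(g_0,-)$.

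Lemma 3 therefore gives $|\delta_0(t)|\le O^*(\kappa)t+\Pi\sqrt t$ and, for $j\ge1$,

$$|\delta_j(t)|\le O(1)\sum_{\tau<t}\frac{G|\delta_{j-1}(\tau)|+|\delta_j(\tau)|/G}{\tau}+O^*(\kappa)t+\Pi\sqrt t .$$

Applying (9) for $j=1,\dots,J$ proves the first claim.

**Step 4: linearization.** Let $\tau\ge T/G$ and $k\le10T_-$. Then $k/\tau\le10G^{-8}$ and $|\delta_j|/\tau=O^*(1/G)$. Every count in (8) is thus within a factor $1+O^*(1/G)$ of $c_i\tau$. Up to such a factor, $\varsigma$ is a deterministic constant times $\sqrt{\beta_nM/\tau}$.

Taylor expansion of (8) gives, for a deterministic $c'\asymp1$,

$$\phi_--\phi_+=\sqrt{\beta_nMm/\tau}\,\Big(c'\,\delta_{j-1}/\tau+O^*(\kappa G^{j-2})\Big).$$

By (c), $e_{y^+}-e_{y^-}=\rho\big(D_r(\ell_\tau)+O^*(\sqrt{\ell_\tau/G})\big)/\ell_\tau$. Together with (11), these formulas yield

$$\psi_\tau(g_j,+)-\psi_\tau(g_j,-)=
\begin{cases}
a_0\kappa\sqrt{\beta/\beta_{n(\tau)}}\;D_r(\ell_\tau)/\sqrt{\ell_\tau}+O^*(\kappa G^{-1/2}),&j=0,\\[2pt]
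a_jG\,\delta_{j-1}(\tau)/\tau+O^*(\kappa G^{j-1}),&j\ge1.
\end{cases}$$

The $a_j\asymp1$ are positive and deterministic, and $n(\tau)$ is the episode of lure play number $\tau+1$.

Sum these equations from $T/G$ using Lemma 3, and substitute each into the next. The initial values are $O^*(\kappa G^jT/G)$. By induction on $j$, the accumulated error in $\delta_j(t)$ is $O^*(\kappa G^j)(t/\sqrt G+T/G)$. Since $\kappa G^J=1/G$, the second claim follows with

$$w(t,\tau)=a_0\cdots a_J\sqrt{\beta/\beta_{n(\tau)}}\sum_{\tau<\tau_1<\dots<\tau_J<t}\frac1{\tau_1\cdots\tau_J}.$$

These weights have the stated bounds. ∎

**Lemma 5 (Common bias).** If $T\le t\le2T_+$ and $k\le10T_-$, then

$$\frac1{2M}\sum_ye_y\le-\Omega(G\Delta).$$

*Proof.* Write $\ell=\ell_t$, let $l_y$ be the count of coin $y$, and let $\delta_{J,r}$ be $\delta_J(t)$ in circuit $r$. By (8) and Lemma 4,

$$\frac1{l_{y^\pm}}=\frac1\ell\mp\frac{\delta_{J,r}}{2M\ell^2}+\frac{O^*(G^{-2})}\ell .$$

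By (c), $W_y(l_y)=W_y(\ell)+O^*(\sqrt{\ell/G})=O^*(\sqrt\ell)$. Therefore

$$\frac1{2M}\sum_y\frac{W_y(l_y)}{l_y}=\frac{\sum_yW_y(l_y)}{2M\ell}-\frac{\sum_r\delta_{J,r}D_r(\ell)}{4M^2\ell^2}+\frac{O^*(G^{-3/2})}{\sqrt\ell}.$$

The first numerator is the sum of all observed coin signs. By (c), the first term is $O^*(1/\sqrt{M\ell})$.

For the second term, the weights in Lemma 4 are common to all circuits, and (c) holds for all pairs of counts simultaneously. Hence

$$\frac1M\sum_r\delta_{J,r}D_r(\ell)=\frac2G\sum_\tau w(t,\tau)\sqrt{\ell_\tau}+O^*(G^{-3/2})\,t\sqrt\ell=\Omega\big(t\sqrt\ell/G\big).$$

The last step keeps only the terms with $t/4\le\tau\le t/2$. Since $t\asymp M\ell$, the average coin error is at most $-\Omega(\rho/(G\sqrt\ell))=-\Omega(G^8\sqrt{\beta/t})$. Now use $t\le2G^4T$. ∎

### B.5 The Initial Exploration Period

Increase $t_2\le\Pi$ if necessary, so that the errors $\Pi/t$ in (7) are at most $\eta_t/G$ for $t\ge t_2$.

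**Lemma 6.** There is $N_1\le\Pi$ such that, with probability at least $1/2$, the event $\mathcal E$ holds and the lure is played at least $t_2$ times in the first $N_1$ episodes.

*Proof.* Fix a past with $t<t_2$ that satisfies (b), (c) and the count bound of Lemma 2. Let $\mu(x)$ and $\mu(x,a)$ be the conditional means of $\tilde V(x)-V^*$ and $\tilde Q(x,a)-V^*$.

Rewards and prior means are nonnegative, so every $\mu$ is at least $-4\rho$. For distinct actions $a,a'$, the identity $\max\{u,v\}=(u+v+|u-v|)/2$ gives

$$\mu(x)\ge\tfrac12\big(\mu(x,a)+\mu(x,a')\big)+\sigma(x,a)/\sqrt{2\pi}.\tag{12}$$

Suppose first that $t\ge\Lambda^3$, and put $\bar\eta=\min\{1,\eta_t\}$. For a state $x$ at stages 2–4, there are two cases.

- Some main action has $\sigma\ge20\rho$. Then (12) gives $\mu(x)\ge\sigma/6$.
- All main actions have $\sigma<20\rho$. Then also $\sigma=O^*(G^{7/2})\eta_t$, by the definition of $t_1$ if $t\le t_1$ and by Lemma 2 otherwise. By (5) and $\rho\le G^{-4}$, the coin and prior terms in (4) lower the mean by at most $O^*(G^{-1/2})\bar\eta$.

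Induction over the three stages gives $\mu(x)\ge-O^*(G^{-1/2})\bar\eta$.

By (b), a bait has $O^*(1+t/(Mm))$ visits, so its actions have $\sigma\ge\bar\eta/O^*(1)$. In the second case, apply (12) to its two main actions. In either case a bait has $\mu\ge\bar\eta/O^*(1)$. The baits have empirical probability at least $1/6$ under the lure, so $\hat P\mu\ge0$ there. Consequently

$$\mu(\text{root},\text{lure})\ge-\Delta_{\rm L}-O^*(\rho)\,\sigma_{\rm lure}.$$

This also holds for $t<\Lambda^3$, because then $\sigma_{\rm lure}\ge1/O^*(1)$ and $\mu\ge-4\rho$.

Now $\sigma_{\rm lure}\ge(t_2+1)^{-1/2}\gg\Delta_{\rm L}$. Apply Jensen's inequality to all the noise except the lure's own. This gives

$$\mathbb E\big[(\tilde V(\text{root})-V^*)_+\mid\text{past}\big]\ge\frac1{3\sqrt{t_2+1}} .$$

On the other hand, $(\tilde V(\text{root})-V^*)_+\le|\tilde V^{\pi_n}-V^{\pi_n}|$. By Lemma 1 for the four-stage MDP, the expected sum of these terms over $N_1$ episodes is at most $\Pi\sqrt{N_1}$.

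So the probability that $\mathcal E$ holds and $t<t_2$ after $N_1$ episodes is at most $\Pi/\sqrt{N_1}$. Choose $N_1\le\Pi$ to make this at most $1/4$. ∎

### B.6 Details for the Proof of Theorem 2

Work on the event of Lemma 6. We show that $k\le10T_-$ and $t\le2T_+$ throughout. Consider an episode before which these bounds hold. Since $N_1<T_-$, the condition $k\ge T_-$ implies $t\ge t_2$.

For $t\ge t_2$, the main actions of the chain have counts $\Omega(t)$, and those of $d$, $f_0^\pm$ and $y^\pm$ have counts $\Omega(t/M)$. By (4), (7) and (a), if $k\ge T_-$ then

$$Q^\circ(\text{direct})=V^*+\frac1{2M}\sum_ye_y+O^*\Big(\sqrt{\beta/T_-}+\sqrt{\beta/t}\Big)+O\big(\Pi/t+\Pi/T_-\big).\tag{13}$$

Note that $\sqrt{\beta/T_-}=\Delta/\sqrt G$.

**(i) If $k\ge T_-$ and $t\le T$, the lure beats direct.** Bound $Q^\circ(\text{lure})$ from below by acting greedily at the baits and fixing one main action elsewhere. The baits contribute at least $\eta_t/O^*(1)$ in mean. By (a), the total fluctuation is $O^*(\eta_t/\sqrt M)$. The coin errors, the errors in (7), and $\Delta_{\rm L}$ are each $O(\eta_t/G)$. Hence

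$$Q^\circ(\text{lure})\ge V^*+\eta_t/O^*(1).$$

By (13), $Q^\circ(\text{direct})\le V^*+O(\eta_t/G)$, which is smaller.

**(ii) If $k\ge T_-$ and $t\ge T$,** then (13) and Lemma 5 give $Q^\circ(\text{direct})\le V^*-3\Delta$.

**(iii) If $t\ge T_+$,** then $Q^\circ(\text{lure})\le V^*-\Delta_{\rm L}+O^*(\eta_T/G^2)\le V^*-3\Delta$.

Call an episode *low* if $t\ge T$ and all three main root actions have $Q^\circ\le V^*-3\Delta$. By (i)–(iii), a regular episode must be low if it plays direct with $k\ge T_-$, or plays the lure with $t\ge T_+$.

It remains to count low episodes. For $t\ge T$ and bounded noise on the chain, $|V^\circ(z_2)-V^*|\le\Delta$. So (4) and (5) give

$$Q^\circ(\text{safe})\ge V^*-2\Delta+(\xi_{\rm safe}-4\rho)\,\sigma_{\rm safe}.$$

Once safe has been played $T_-$ times, this exceeds $V^*-3\Delta$, and no episode is low.

Before then, use that $\xi_{\rm safe}$ is independent of the other two root values. If both are at most $V^*-3\Delta$, the chain's noise is bounded, and $\xi_{\rm safe}\ge1$, then safe is $Q^\circ$-greedy. Up to a negligible term,

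$$\Pr(\text{low}\mid\text{past})\le\Phi(-1)^{-1}\Pr(\text{safe is }Q^\circ\text{-greedy}\mid\text{past}).$$

In this period safe is $Q^\circ$-greedy at most $T_-+\Pi$ times, by Lemma 2. Since $\Phi(-1)^{-1}<7$, (b) shows that at most $8T_-$ episodes are low.

Therefore $k\le9T_-+\Pi<10T_-$ and $t\le T_++8T_-+\Pi<2T_+$ after the current episode as well. This closes the induction.

With probability at least $1/2$, direct is thus played at most $10T_-$ times in all $N$ episodes. For $T\le N\le\exp(S^c)$,

$$\mathrm{Regret}(N;\mathcal M)\ge\tfrac12\Delta(N-10T_-)\ge N/T .$$

Since $T$ is a fixed power of $S$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

**Lemma 7.** Under Assumption 1, if $H\ge2$ and $\beta_n\ge\beta_0$ for all $n\le N$, then some MDP has regret $\Omega(\min\{N,\sqrt{\beta_0SAN}\})$, with an absolute constant.

*Proof.* Let the last-stage state be uniform on $S$ states, whatever the earlier actions. At the last stage, action 1 pays $\Delta'=\frac13\min\{1,\sqrt{\beta_0SA/N}\}$. All other rewards are zero.

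In each episode, with probability at least $1/2$, the last-stage state has at most $2N/S$ earlier visits. Some action $a\ne1$ then has count at most $4N/(SA)$. Its variance satisfies $\sigma_a^2\ge(1+l/\beta_0)^{-1}\ge\Delta'^2$.

By (2), the mean sampled value of action 1 exceeds that of $a$ by at most

$$\Delta'+\sigma_1+\sigma_a\le3(\sigma_1^2+\sigma_a^2)^{1/2}.$$

So a suboptimal action is played with conditional probability at least $\Phi(-3)$. The regret is at least $\Phi(-3)N\Delta'/2$. ∎

*Proof of Theorem 3.* Take the constants $c\le\epsilon/2$ and $C_0$ of Theorem 2 for $\epsilon/2$, and put $\beta=\max_{n\le N}\beta_n$.

If $\beta\le S^{1-\epsilon/2}$, Theorem 2 gives regret at least $N/S^{C_0}$. This is at least $S\sqrt{AN}$ for $N\ge S^{2C_0+3}$.

Otherwise $\min_n\beta_n\ge S^{1-\epsilon}$, and Lemma 7 gives regret $\Omega(S^{1-\epsilon/2}\sqrt{AN})$. This suffices for large $S$.

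Finally, consider RLSVI with $\beta_0=\min_n\beta_n<1$. Multiplying all rewards by $\lambda$ and all $\beta_n$ by $\lambda^2$ leaves its actions unchanged.

- If $\beta\ge S^{-2}$, apply Theorem 2 to the schedule $\beta_n/\beta_0$ and multiply the rewards by $\sqrt{\beta_0}\ge S^{-2}$. The regret is at least $N/S^{C_0+2}$.
- If $\beta<S^{-2}$, use a single last-stage state where one action pays $1$ and the others pay $1/2$. With probability at least $2/3$, the first action tried is suboptimal, and its mean sampled value is at least $1/4$ from then on. Except with negligible probability, all perturbations stay below $1/8$, so no other action is ever tried. The regret is at least $N/4$.

Both bounds exceed $S\sqrt{AN}$ once $C$ is large enough. ∎
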